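# Necessary and Sufficient Conditions for a Proper Posterior in Structured Additive Regression for Zero-Inflated and Overdispersed Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian structured additive regression for counts combines flat priors, Gaussian smoothness priors and possibly improper inverse gamma hyperpriors in up to three predictors. The sufficient condition for a proper posterior due to Klein, Kneib and Lang rests on an integrability assumption that no zero-inflated Poisson, negative binomial or zero-inflated negative binomial observation satisfies. We characterize propriety for these three distributions, with log and logit links and independent priors, for all designs, data sets and inverse gamma hyperparameters. In the zero-inflated models, the criterion compares the hyperparameters with the dimensions of one polyhedral cone per predictor. The cones depend only on the positive counts, and counts of leverage one in the mean predictor must be discarded for the dispersion. In the negative binomial model, the same criterion is exact if the positive counts alone satisfy the condition for the mean and none has leverage one. Otherwise a finite recursion decides propriety, provided any random offset of the dispersion predictor has all exponential moments. In particular, a flat intercept for zero inflation or dispersion always gives an improper posterior, and a proper prior for the intercept need not repair this.

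*Key words: improper prior; polyhedral cone; power counting; zero-inflated negative binomial; zero-inflated Poisson.*

## 1 Introduction

Generalized additive models for location, scale and shape [Rigby and Stasinopoulos, 2005] relate each parameter of a count distribution to its own predictor. Their Bayesian versions usually have partially improper priors, and simulation output need not reveal whether the posterior exists [Hobert and Casella, 1996]. Three features of count models make this question difficult:

- The likelihood has a positive limit when the zero-inflation probability $\pi$ tends to zero or the negative binomial parameter $\delta$ tends to infinity.
- Under zero inflation, each observed zero has two explanations, so the likelihood does not factorize over the predictors.
- For small $\delta$, the likelihood of the log-mean spreads over a range of length about $1/\delta$. The predictors for mean and dispersion therefore interact on exponentially different scales.

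Klein, Kneib and Lang [2013], henceforth KKL, give sufficient conditions for propriety in their Theorem 3.1, building on Sun et al. [2001] and Fahrmeir and Kneib [2009]. Klein and Kneib [2016] and Klein et al. [2021] extend this line of sufficient conditions to other hyperpriors.

The KKL theorem is stated for general response distributions. Its condition 1 asks for $n^*$ observations whose densities are integrable over all predictors. By the first point above and Fatou's lemma, there is no such observation in the zero-inflated Poisson (ZIP), negative binomial (NB) or zero-inflated negative binomial (ZINB) model. With $n^*=0$, their rank condition 3 allows no coefficient with a flat prior. The question thus remains open for the three models that motivated the theorem.

We answer it for these models, with the links and independent priors of Section 2:

- For ZIP and ZINB regression, we give an explicit necessary and sufficient condition, without assumptions on the design or the sample size (Theorem 3.1).
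- For NB regression, the corresponding condition is exact if the positive counts satisfy the condition for the mean and none has leverage one. In general, a finite recursion decides propriety, provided the offset of the dispersion predictor has all exponential moments (Theorem 3.2).
- We show that several default specifications give improper posteriors. We also show by an example that the cones of Theorem 3.1 cannot decide all NB cases (Section 4).

The closest work on zero inflation is Bayarri et al. [2008]. They reduce propriety in ZIP regression to the positive counts when $\pi$ is constant with a uniform prior, and Lemma B.1 extends their observation. Cone and separation conditions for models with one predictor appear in Natarajan and McCulloch [1995] and Chen and Shao [2001]. Michalak and Morris [2016] obtain sufficient conditions from exponential bounds on the likelihood. Rao and Roy [2023] give sufficient conditions, and separate necessary ones, for binomial and Poisson mixed models. Tak and Morris [2017] treat the related beta-binomial model with a scalar dispersion. Steel and Zens [2024] use the identity (B.2) for an NB model with fixed size parameter. Our Lemma A.2 is a version for cones of the power counting of Weinberg [1960], proved with ordered sectors as in Hepp [1966]. We know of no earlier exact criterion for NB or ZINB models with regression on the dispersion.

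Section 2 specifies the models, Section 3 states the results, and Section 4 discusses their consequences. Section 5 concludes. The theorems are proved in the supplement, Sections A to C.

## 2 Count Data Regression

### 2.1 Observation Models

The counts $y_1,\dots,y_n$ are conditionally independent with probabilities
$$
\pi_i\,1\{y_i=0\}+(1-\pi_i)\,\tilde p_i(y_i).
$$
In the ZIP model, $\tilde p_i$ is Poisson with mean $\mu_i$. In the ZINB model, $\tilde p_i(y)=f_y(u_i,v_i)$, where
$$
f_y(u,v)=\frac{\Gamma(y+\delta)}{y!\,\Gamma(\delta)}\Big(\frac{\delta}{\delta+\mu}\Big)^{\delta}\Big(\frac{\mu}{\delta+\mu}\Big)^{y},\qquad \mu=e^u,\quad\delta=e^v .
$$
The NB model has the same $\tilde p_i$ and $\pi_i=0$. The predictors are $\eta^\mu_i=u_i=\log\mu_i$, $\eta_i^\delta=v_i=\log\delta_i$ and $\eta_i^\pi=\operatorname{logit}\pi_i$.

We write $P=\{i:y_i>0\}$, $x_\pm=\max(\pm x,0)$ and $\ell(x)=\log(1+x)$. For vectors, $|\cdot|$ is the $\ell_1$ norm. The relation $\asymp$ means equality up to factors bounded away from zero and infinity.

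### 2.2 Predictors and Prior Specifications

Omitting the superscript $\mu$, $\pi$ or $\delta$, each predictor has the form
$$
\eta=o+X\xi+\sum_{j=1}^pV_j\alpha_j=o+D\theta,\qquad \theta=(\xi,\alpha_1,\dots,\alpha_p)\in\mathbb R^d. \tag{1}
$$
The rows of $X$ and $D$ are $x_i'$ and $d_i'$. The vector $\xi\in\mathbb R^q$ has a flat prior, and
$$
\alpha_j\mid\tau_j^2\sim N(0,\tau_j^2I_{k_j}),\qquad p(\tau_j^2)\propto(\tau_j^2)^{-a_j-1}e^{-b_j/\tau_j^2},\qquad a_j\in\mathbb R,\ b_j\ge0 .
$$
The offset $o$ has a proper distribution with finite moments of all orders, and it may be zero. All components are independent a priori, within and across predictors.

Put $\sigma_j=k_j+2a_j$. Integrating out $\tau_j^2$ gives an infinite result if $\sigma_j\le0$. Otherwise it gives a density proportional to $(2b_j+\alpha_j'\alpha_j)^{-\sigma_j/2}$. We call the hyperparameters *admissible* if, for all $j$,
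$$
\sigma_j>0\quad\text{and}\quad(b_j>0\ \text{ or }\ a_j<0). \tag{2}
$$
If (2) fails, some bounded set of coefficients has infinite prior mass. The posterior is then improper, since the likelihood is positive and continuous.

We assume (2) from now on. The marginal prior $\Pi$ of $\theta$ then satisfies
$$
\Pi\big(\theta+[0,1)^d\big)\asymp w(\theta):=\prod_{j=1}^p(1+|\alpha_j|)^{-\sigma_j},\qquad\theta\in\mathbb R^d. \tag{3}
$$

### 2.3 Special Cases

- **Splines, Markov random fields and random effects.** A term with penalty matrix $K_j$ is split in the usual way. Its null space enters $\xi$, and the remaining $k_j=\operatorname{rk}(K_j)$ coordinates form $\alpha_j$. Centering constraints are imposed first. If they lower the rank by $r$ while the power of $\tau_j^2$ in the prior is retained, $a_j$ becomes $a_j+r/2$. Multilevel terms take the form (1) after substitution.
- **Light-tailed terms.** Known exposures and Gaussian terms with fixed variance belong to $o$. So do penalized parts with the scale-dependent hyperprior of Klein and Kneib [2016].
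- **Other hyperpriors.** The proofs use only (3) with $\sigma_j>0$. For example, a half-Cauchy prior on $\tau_j$ is covered with $\sigma_j=k_j+1$.

## 3 Propriety of the Posterior

### 3.1 A Criterion in Terms of Cones

For a polyhedral cone $\mathcal C\subset\mathbb R^d$ and $S\subset\{1,\dots,p\}$, let
$$
\mathcal C_S=\{\theta\in\mathcal C:\alpha_j=0\text{ for all }j\notin S\},\qquad \sigma(S)=\sum_{j\in S}(k_j+2a_j).
$$
We call $\mathcal C$ *controlled* if
$$
\mathcal C_\emptyset=\{0\}\qquad\text{and}\qquad\dim\mathcal C_S<\sigma(S)\quad\text{for all }S\neq\emptyset. \tag{4}
$$
Here $\dim$ is the dimension of the linear span, which can be found by linear programming.

Let $X_P^\mu$ consist of the rows of $X^\mu$ with index in $P$. An observation $i\in P$ has *leverage one* if the corresponding unit vector lies in the column space of $X_P^\mu$. This happens, for instance, for the only positive count at some level of an unpenalized factor. Let $N$ be the set of all other $i\in P$. In the coefficient spaces of the respective predictors, define
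$$
\begin{aligned}
\mathcal C^\mu&=\{\theta:d_i'\theta=0,\ i\in P\},&\tilde{\mathcal C}^\mu&=\{\theta\in\mathcal C^\mu:d_i'\theta\le0,\ i\notin P\},\\
\mathcal C^\delta&=\{\theta:d_i'\theta\ge0,\ i\in N\},&\tilde{\mathcal C}^\delta&=\{\theta:d_i'\theta\ge0,\ i\in P\},\\
\mathcal C^\pi&=\{\theta:d_i'\theta\le0,\ i\in P\}.
\end{aligned}
$$

**Theorem 3.1.** *Consider the models of Section 2 with admissible hyperparameters.*

*(a) The ZIP posterior is proper if and only if $\mathcal C^\mu$ and $\mathcal C^\pi$ are controlled.*

*(b) The ZINB posterior is proper if and only if $\mathcal C^\mu$, $\mathcal C^\pi$ and $\mathcal C^\delta$ are controlled.*

*(c) The NB posterior is proper if $\mathcal C^\mu$ and $\mathcal C^\delta$ are controlled, and only if $\tilde{\mathcal C}^\mu$ and $\tilde{\mathcal C}^\delta$ are controlled. In particular, if $\mathcal C^\mu$ is controlled and $N=P$, it is proper if and only if $\mathcal C^\delta$ is controlled.*

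Section B contains the proof. Its main step is Lemma B.4: once the mean predictor is integrated out, the likelihood of the positive counts lies between two powers of $\prod_{i\in N}\min(\delta_i,1)$, uniformly in $\delta$. This separates the mean from the dispersion. In the zero-inflated models, neither the zeros nor the sizes of the positive counts affect propriety.

### 3.2 The General Negative Binomial Model

Without zero inflation, the zeros can make the posterior proper, but how much they restrict the mean depends on their own dispersion. To describe this, write $\bar u_i=(d_i^\mu)'\theta^\mu$ and $\bar t_i=((d_i^\delta)'\theta^\delta)_-$. Let $d^\mu$ be the dimension of $\theta^\mu$, and put
$$
\begin{aligned}
\Phi(\theta^\mu,\theta^\delta)={}&\sum_{i\in P}\bar t_i+\sum_j\sigma_j\,\ell(|\alpha_j|)\\
&+(d^\mu+1)\max\Big\{0,\ \max_{1\le i\le n}\big[\ell((\bar u_i)_+)-\bar t_i\big],\ \max_{i\in P}\big[\ell((\bar u_i)_-)-\ell(\bar t_i)\big]\Big\},
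\end{aligned}\tag{5}
$$
where $j$ runs over the terms of both predictors.

**Theorem 3.2.** *Consider the NB model with admissible hyperparameters. Suppose that $\mathrm E\,e^{c|o^\delta|}<\infty$ for all $c>0$, as holds for constant or Gaussian offsets. Then the posterior is proper if and only if $\int e^{-\Phi}\,d\theta^\mu d\theta^\delta<\infty$. The procedure of Section 3.3 decides whether this holds, with recursion depth at most $3n+p^\mu+p^\delta$. It needs only arithmetic operations and comparisons on the design entries and the $\sigma_j$, so it is exact for rational input.*

The proof is in Section C.

### 3.3 The Decision Procedure

Call a function *polyhedral* if it is built from linear forms by finitely many linear combinations, maxima and minima. An *integral of order $m$* has the form
$$
\int_\Omega\exp\big\{-\varphi\big(x,\ell(g_1(x)),\dots,\ell(g_m(x))\big)\big\}\,dx. \tag{6}
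$$
Here $\Omega$ is $\mathbb R^d$ or $\mathbb R_+^d$, the function $\varphi(x,z)$ is polyhedral on $\mathbb R^d\times\mathbb R^m$, and the $g_\nu$ are polyhedral and nonnegative on $\Omega$. The integral in Theorem 3.2 has order at most $3n+p^\mu+p^\delta$. Maxima over empty sets are zero below.

1. **Triangulation.** Choose finitely many linear forms $\gamma(x)+\chi(z)$ such that $\varphi$ is linear on each closed cell of their hyperplane arrangement. Divide $\Omega$ into simplicial cones on which no $\gamma$ changes sign and every $g_\nu$ is linear. Apply steps 2 and 3 to each cone. With generators $e_1,\dots,e_d$, put
$$
c_r=\varphi(e_r,0),\qquad A_\nu=\{r:g_\nu(e_r)>0\}.
$$

2. **Divergence.** Stop with the answer "divergent" if some $r$ has $c_r<0$, or has $c_r=0$ and belongs to no $A_\nu$.

3. **Reduction.** Choose $\Lambda$ with $|\varphi(x,z)-\varphi(x,0)|\le\Lambda\|z\|_\infty$. Choose $\kappa\ge1$ such that $\kappa c_r\ge\Lambda+d+1$ whenever $c_r>0$, and $\kappa|\gamma(e_r)|\,\|z\|_\infty\ge|\chi(z)|$ for all $z$ whenever $\gamma(e_r)\ne0$.

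   For each nonempty $B\subset\{r:c_r=0\}$, take nonnegative variables $\lambda_r$ for $r\in B$ and $s_r$ for $r\notin B$. Put
$$
Y=\max_{r\in B}\lambda_r,\qquad z_\nu=\begin{cases}\max_{r\in A_\nu\cap B}\lambda_r,&A_\nu\cap B\neq\emptyset,\\ \ell(\max_{r\in A_\nu}s_r),&A_\nu\cap B=\emptyset,\end{cases}
$$
$$
\psi=\varphi\Big(\kappa Y\sum_{r\in B}e_r+\sum_{r\notin B}s_re_r,\ z\Big)-\sum_{r\in B}\lambda_r .
$$
   Let $H-1$ be a Lipschitz constant of $\psi$ in each single variable. Apply the procedure to
$$
\int_{\mathbb R_+^d}\exp\Big\{-\psi-H\sum_{r\notin B}(s_r-\kappa Y)_+-H\sum_{r\in B}\big(\ell(\kappa Y)-\lambda_r\big)_+\Big\}, \tag{7}
$$
   omitting the last sum if $B$ meets only one of the sets $A_\nu$.

4. **Convergence.** If no branch stops in step 2, the answer is "convergent".

## 4 Consequences for Model Specification

### 4.1 Default Priors

**Corollary 4.1.** *Consider the predictor $\eta^\pi$ of a ZIP or ZINB model, or the predictor $\eta^\delta$ of an NB or ZINB model. Let it have $q$ coefficients with a flat prior.*

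*(a) If some $\xi\ne0$ has $x_i'\xi\ge0$ for all $i\in P$, the posterior is improper. In particular, a flat intercept or a flat coefficient of a 0/1 covariate gives an improper posterior for every data set.*

*(b) Let $S\ne\emptyset$. If some $\theta$ with $\alpha_j=0$ for $j\notin S$ has $d_i'\theta>0$ for all $i\in P$, propriety requires $\sum_{j\in S}a_j>q/2$.*

*(c) The cone $\mathcal C=\mathcal C^\pi$ or $\mathcal C^\delta$ is controlled if $\mathcal C_\emptyset=\{0\}$ and $a_j>q/2$ for all $j$.*

*Proof.* By Theorem 3.1 and the inclusion $\tilde{\mathcal C}^\delta\subset\mathcal C^\delta$, propriety requires the cone $\mathcal K=\{\theta:d_i'\theta\ge0,\ i\in P\}$ to be controlled. For $\pi$ we use that $\mathcal K=-\mathcal C^\pi$. In (a), $\mathcal K_\emptyset\neq\{0\}$. In (b), $\mathcal K_S$ has the full dimension $q+\sum_{j\in S}k_j$. This number bounds $\dim\mathcal C_S$ in every case, which gives (c). ∎

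The flat-intercept case of (a) is the elementary consequence of a likelihood with a positive limit. It applies to the models of KKL whenever the intercepts receive their usual flat prior. Their numerical safeguard, which confines the predictors to a fixed range, truncates the prior and so defines a different posterior.

Part (b) shows that a proper prior for the intercept need not be enough. Its hypothesis holds with $S=\{j\}$ in each of the following cases:

- term $j$ is an intercept with a ridge prior;
- term $j$ is an uncentered random intercept;
- term $j$ is a centered regional effect, and some observed region has only zero counts.

With the default $a_j=0.001$, a single flat coefficient in the same predictor then makes the posterior improper, whatever the sample size. The unpenalized linear trend of a P-spline is such a coefficient. The bound in (c) is the analogue of a sufficient condition of Rao and Roy [2023], and (b) shows that it cannot be lowered in general.

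Multiplying the prior by $(\tau_j^2)^r$ replaces $a_j$ by $a_j-r$. The theorems therefore also determine which posterior moments of the smoothing variances exist.

### 4.2 A Negative Binomial Example

Let $\xi_1,\xi_2$ have flat priors, let $\alpha_1,\alpha_2$ be scalar terms with $a_j,b_j>0$, and fix a covariate value $x>1$. Consider six observations:

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $y_i$ | 0 | 0 | 1 | 0 | 0 | 1 |
| $\log\mu_i$ | $\xi_1$ | $-\xi_1$ | $-\xi_2$ | $\xi_2$ | $-\xi_2$ | 0 |
| $\log\delta_i$ | $\alpha_1$ | $\alpha_1$ | $\alpha_1$ | $x\alpha_2$ | 0 | $\alpha_2$ |

Put $T=1+(\alpha_1)_-$ and $t=(\alpha_2)_-$. The polyhedron in Lemma B.3 is given by $|\xi_1|\le e^{T-1}$ and $-1\le\xi_2\le\min(T,e^{xt})$. Hence the likelihood integrated over $\xi$ is of order $e^{-t}\min(T,e^{xt})$.

Now integrate over $\alpha_2$ and split at $t=(\log T)/x$. For large $T$, the result is of order $T^{1-1/x}(\log T)^{-1-2a_2}$. The posterior is therefore proper if and only if
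$$
\int_2^\infty T^{-2a_1-1/x}(\log T)^{-1-2a_2}\,dT<\infty,\qquad\text{that is,}\qquad 2a_1\ge1-1/x .
$$
None of the cones of Section 3.1 depends on $x$, but the threshold does. The threshold is also attained, because of the logarithmic factor. Thus neither these cones nor strict inequalities like (4) can settle all NB cases.

## 5 Summary and Conclusions

For the specifications of Section 2, propriety in ZIP and ZINB regression reduces to one cone condition per predictor. The same holds for NB regression when $\mathcal C^\mu$ is controlled and no positive count has leverage one. The remaining NB cases are decided by a finite recursion, under an exponential moment condition on the dispersion offset.

In practice, one may give all unpenalized coefficients of $\eta^\pi$ and $\eta^\delta$ Gaussian priors with fixed variance and use proper hyperpriors in these predictors. By Corollary 4.1(c), it then suffices to check the linear condition on $\mathcal C^\mu$.

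We make no claim about other response distributions or about priors that couple the predictors. We also do not claim that the recursion is efficient for large designs.

# Supplement

Throughout, $\mathrm E$ is the expectation over the offsets, and $c$ and $C$ are positive constants that may change from line to line. Integrands are nonnegative, so Tonelli's theorem applies. Vector inequalities hold componentwise.

## A Integrals over Polyhedra

Consider one predictor and write $W(Q)=\int_Qw(\theta)\,d\theta$. Since $w(s\theta)\le w(\theta)$ for $s\ge1$,
$$
W(sQ)\le s^dW(Q),\qquad s\ge1. \tag{A.1}
$$

**Lemma A.1.** *Let $R$ be a matrix with $n$ columns and let $h\ge\mathbf 1$ be a vector. Put $G(\eta)=\max_r((R\eta)_r)_+/h_r$ and $Q=\{\theta:RD\theta\le h\}$. For every $c>0$ there are constants $C$ and $L$, independent of $h$, such that*
$$
\mathrm E\int e^{-cG(o+D\theta)}\,\Pi(d\theta)\le C\,W(Q),\qquad W(Q)\le C\,\mathrm E\,\Pi\{\theta:R(o+D\theta)\le h+L\mathbf 1\}.
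$$

*Proof.* By (3), $\Pi$ and $W$ are comparable on unit lattice cubes. Moreover, $G$ has a Lipschitz constant independent of $h$. With $\omega=C(1+|o|)$, the first integral is therefore at most
$$
C\,\mathrm E\int e^{-c(G(D\theta)-\omega)_+}w(\theta)\,d\theta\le C\,\mathrm E\sum_{m\ge0}e^{-cm}\,W\big((\omega+m+1)Q\big).
$$
The first claim follows from (A.1) and $\mathrm E|o|^d<\infty$.

For the second claim, restrict $o$ to a bounded set of positive probability. For large $L$, every lattice cube that meets $Q$ then lies in the set on the right. ∎

**Lemma A.2.** *Let $A,T_1,\dots,T_p$ be matrices with $d$ columns and let $\sigma_1,\dots,\sigma_p>0$. Put $\mathcal C=\{\theta:A\theta\le0\}$ and $\mathcal C_S=\{\theta\in\mathcal C:T_j\theta=0,\ j\notin S\}$. Then*
$$
\int_{A\theta\le\mathbf 1}\prod_j(1+|T_j\theta|)^{-\sigma_j}\,d\theta<\infty
$$
*if and only if, for every $S$, either $\mathcal C_S=\{0\}$ or $\dim\mathcal C_S<\sigma(S)=\sum_{j\in S}\sigma_j$.*

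*Proof.* Consider the arrangement formed by the coordinate hyperplanes and the hyperplanes of the nonzero rows of $A$ and the $T_j$. Refine it to a complete simplicial fan.

Fix a maximal cone and write $\theta=\sum_rs_re_r$ with $s_r\ge0$. No row changes sign on this cone, so $|T_j\theta|=\sum_rs_r|T_je_r|$. Let $J=\{r:e_r\in\mathcal C\}$. A row of $A$ that is positive at some generator is nonnegative on the cone, and hence vanishes at $e_r$ for $r\in J$. The constraint $A\theta\le\mathbf 1$ thus leaves the $s_r$ with $r\in J$ free and confines the others to a bounded neighborhood of zero.

With $\lambda_r=\ell(s_r)$, the integral over the cone is comparable to
$$
\int_{\mathbb R_+^J}\exp\Big\{\sum_{r\in J}\lambda_r-\sum_j\sigma_j\max\{\lambda_r:r\in J,\ T_je_r\ne0\}\Big\}\,d\lambda .
$$
The exponent is linear on each sector defined by an ordering of the $\lambda_r$. These sectors are simplicial and are generated by indicator vectors of subsets of $J$. So the integral is finite if and only if
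$$
|B|<\sigma(S(B))\quad\text{for all nonempty }B\subset J, \tag{A.2}
$$
where $S(B)=\{j:T_je_r\neq0\text{ for some }r\in B\}$.

The $e_r$ with $r\in B$ are linearly independent elements of $\mathcal C_{S(B)}$, so the stated condition implies (A.2). Conversely, $\mathcal C_S$ is a union of cones of the fan. If $\mathcal C_S\neq\{0\}$, one of these cones has dimension $\dim\mathcal C_S$. In any maximal cone containing it, its generators form a set $B\subset J$ with $S(B)\subset S$. Then (A.2) gives $\dim\mathcal C_S<\sigma(S)$. ∎

Taking $h=\mathbf 1$ and $T_j\theta=\alpha_j$ in the two lemmas gives the following.

**Corollary A.3.** *Let $g\geq 0$ be measurable and bounded away from zero on each set $\{\eta:R\eta\le L\mathbf 1\}$. Suppose that $g(\eta)\le C\exp\{-c\max_r((R\eta)_r)_+\}$. Then $\mathrm E\int g(o+D\theta)\,\Pi(d\theta)$ is finite if and only if $\{\theta:RD\theta\le0\}$ is controlled.*

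## B Proof of Theorem 3.1

### B.1 Removing the Zeros

**Lemma B.1.** *In the ZIP and ZINB models, the posterior is proper if and only if both*
$$
\mathrm E\int\prod_{i\in P}(1-\pi_i)\,d\Pi^\pi\qquad\text{and}\qquad\mathrm E\int\prod_{i\in P}\tilde p_i(y_i)\,d\Pi^{\mathrm c} \tag{B.1}
$$
*are finite. Here $\Pi^{\mathrm c}$ is $\Pi^\mu$ or $\Pi^\mu\otimes\Pi^\delta$, respectively.*

*Proof.* Expand the likelihood over the set $T\subset P^c$ of structural zeros. By prior independence, the marginal likelihood is $\sum_TI_T^\pi I_T^{\mathrm c}$, where
$$
I_T^\pi=\mathrm E\int\prod_{i\in T}\pi_i\prod_{i\notin T}(1-\pi_i)\,d\Pi^\pi,\qquad I_T^{\mathrm c}=\mathrm E\int\prod_{i\notin T}\tilde p_i(y_i)\,d\Pi^{\mathrm c}.
$$
All these factors are positive, so the sum is finite if and only if each factor is finite. The two integrals in (B.1) equal $\sum_TI_T^\pi$ and $\max_TI_T^{\mathrm c}$. ∎

### B.2 Bounds on the Negative Binomial Likelihood

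**Lemma B.2.** *Let $t=v_-$. For fixed $y\ge1$ and all $(u,v)$,*
$$
f_0(u,v)\le\exp(-e^{-t}u_+),\qquad f_y(u,v)\le Ce^{-t}\exp\Big\{-\frac12\Big(e^{-t}u_++\frac{u_-}{1+t}\Big)\Big\}.
$$
*For each $L>0$ there is $c>0$ such that $f_0\ge c$ whenever $u\le e^t+L$, and $f_y\ge ce^{-t}$ whenever $-1-t-L\le u\le e^t+L$.*

*Proof.* We have $f_0=(1+\mu/\delta)^{-\delta}$. If $\delta\ge1$, then $e^{-\mu}\le f_0\le(1+\mu)^{-1}$. If $\delta\le1$, then $1+\mu\le1+\mu/\delta\le(1+\mu)/\delta$, and hence
$$
\delta u_+\le-\log f_0\le\delta(1+u_+)+1 .
$$
Since $\min(\delta,1)=e^{-t}$, both claims about $f_0$ follow.

For $y\ge1$, we have $\Gamma(y+\delta)/\Gamma(\delta)\asymp e^{-t}\max(\delta,1)^y$. Therefore
$$
f_y\asymp e^{-t}\rho^yf_0,\qquad\rho=\max(\delta,1)\,\frac{\mu}{\delta+\mu}.
$$

Let $\delta\le1$. Then $\rho\asymp\exp\{-(u_--t)_+\}$, which gives the lower bound. The upper bound follows from $(u_--t)_+\ge u_-/(1+t)-1$.

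Let $\delta\ge1$, so that $t=0$. Then $\min(1,\mu)/2\le\rho\le\mu$. This gives the lower bound, and also the upper bound for $u\le0$. For $u>0$, the inequality $\log(1+\mu/\delta)\ge\mu/(\delta+\mu)$ yields $f_0\le e^{-\rho}$. Hence $\rho^yf_0\le\rho^ye^{-\rho/2}f_0^{1/2}\le Ce^{-u/2}$. ∎

For $I\subset\{1,\dots,n\}$ and $v\in\mathbb R^n$, write $t_i=(v_i)_-$. In the mean predictor, define
$$
M_I(v)=\mathrm E\int\prod_{i\in I}f_{y_i}(u_i,v_i)\,\Pi^\mu(d\theta),
$$
$$
Q_I(t)=\{\theta:\ d_i'\theta\le e^{t_i}\ (i\in I),\quad d_i'\theta\ge-1-t_i\ (i\in I\cap P)\}.
$$
We omit the subscript when $I=\{1,\dots,n\}$.

**Lemma B.3.** *Uniformly in $v$, with both sides possibly infinite,*
$$
M_I(v)\asymp\exp\Big(-\sum_{i\in I\cap P}t_i\Big)\,W\big(Q_I(t)\big).
$$

*Proof.* Apply Lemma A.1 to the inequalities defining $Q_I(t)$, so that $h$ has entries $e^{t_i}$ and $1+t_i$. By Lemma B.2, the product of the $f_{y_i}$ is at most $C\exp(-\sum_{I\cap P}t_i)\,e^{-G(u)/2}$. It is at least $c\exp(-\sum_{I\cap P}t_i)$ on the set $\{Ru\le h+L\mathbf 1\}$. ∎

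### B.3 Integrating Out the Mean

**Lemma B.4.** *If $\mathcal C^\mu$ is not controlled, then $M_P\equiv\infty$. If it is controlled, there is $\varepsilon>0$ such that, for all $v$,*
$$
c\exp\Big(-\sum_{i\in N}t_i\Big)\le M_P(v)\le C\exp\Big(-\varepsilon\sum_{i\in N}t_i\Big).
$$

*Proof.* We have $Q_P(t)\supset Q_P(0)$. By Lemma A.2, $W(Q_P(0))$ is finite if and only if $\mathcal C^\mu$ is controlled. Together with Lemma B.3, this proves the first claim. Now let $\mathcal C^\mu$ be controlled.

*Step 1: observations of leverage one.* The substitution $s=\mu/(\delta+\mu)$ gives, for $y\ge1$ and every $v$,
$$
\int_{\mathbb R}f_y(u,v)\,du=\frac{\Gamma(y+\delta)}{y!\,\Gamma(\delta)}\int_0^1s^{y-1}(1-s)^{\delta-1}\,ds=\frac1y. \tag{B.2}
$$
For $i\in P\setminus N$, choose $\xi^{(i)}$ such that $X_P^\mu\xi^{(i)}$ is the $i$th unit vector. Every $\xi$ can be written uniquely as
$$
\xi=\xi^\circ+\sum_{i\in P\setminus N}\zeta_i\xi^{(i)},\qquad x_i'\xi^\circ=0\ \text{ for }i\in P\setminus N .
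$$
Among the positive counts, $\zeta_i$ affects only $u_i$, which it shifts. Integrating over the $\zeta_i$ with (B.2) shows that $M_P$ is a constant multiple of the corresponding function for the model with observations $N$ and flat coefficients $\xi^\circ$.

In this reduced model, the dimensions of the $\mathcal C^\mu_S$ are unchanged, because the deleted equations only determine the $\zeta_i$. No observation has leverage one in it, because $X^\mu_P\xi^\circ$ vanishes outside $N$. We may therefore assume that $N=P$. The lower bound then follows from Lemma B.3 and $W(Q_P(0))>0$.

*Step 2: a strict dimension inequality.* For a set $S$ of terms and $I\subset P$, let
$$
U(S,I)=\{\theta:\ \alpha_j=0\ (j\notin S),\quad d_i'\theta=0\ (i\in P\setminus I)\}.
$$
The map $\theta\mapsto(d_i'\theta)_{i\in I}$ on $U(S,I)$ has kernel $\mathcal C^\mu_S$. There are three cases.

- If $S\neq\emptyset$, then $\dim U(S,I)\le\dim\mathcal C_S^\mu+|I|<\sigma(S)+|I|$.
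- If $S=\emptyset$ and $I\ne\emptyset$, the map is injective. It is not onto, since otherwise the observations in $I$ would have leverage one. So $\dim U(S,I)<|I|$.
- If both sets are empty, then $U(S,I)=\{0\}$.

There are finitely many pairs $(S,I)$, so the strict inequalities remain true with $(1-\varepsilon)|I|$ in place of $|I|$, for some $\varepsilon\in(0,1)$. Apply Lemma A.2 with $A=0$, treating each form $d_i'\theta$ with $i\in P$ as an additional term with exponent $1-\varepsilon$. This gives
$$
\int\prod_{i\in P}(1+|d_i'\theta|)^{-(1-\varepsilon)}\,w(\theta)\,d\theta<\infty .
$$

*Step 3: the upper bound.* On $Q_P(t)$ we have $1+|d_i'\theta|\le2e^{t_i}$ for $i\in P$. Step 2 therefore yields
$$
W(Q_P(t))\le C\exp\Big\{(1-\varepsilon)\sum_{i\in P}t_i\Big\}.
$$
Lemma B.3 completes the proof. ∎

### B.4 Conclusion of the Proof

Since $1-\pi_i\asymp\exp\{-(\eta_i^\pi)_+\}$, Corollary A.3 shows that the first integral in (B.1) is finite if and only if $\mathcal C^\pi$ is controlled.

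(a) For $y\ge1$, the Poisson probability $\exp(yu-e^u)/y!$ is at most $Ce^{-|u|}$ and is bounded away from zero on bounded sets. By Corollary A.3, the second integral in (B.1) is finite if and only if $\mathcal C^\mu$ is controlled.

(b) The second integral in (B.1) is $\mathrm E\int M_P(v)\,d\Pi^\delta$. By Lemma B.4 and Corollary A.3, it is finite if and only if $\mathcal C^\mu$ and $\mathcal C^\delta$ are controlled.

(c) The marginal likelihood is $\mathrm E\int M(v)\,d\Pi^\delta$. Since $M\le M_P$, sufficiency follows from the argument for (b). By Lemma B.3,
$$
M(v)\ge c\,W(Q(0))\exp\Big(-\sum_{i\in P}t_i\Big).
$$
Propriety thus requires that $W(Q(0))$ and $\mathrm E\int\exp(-\sum_Pt_i)\,d\Pi^\delta$ be finite. By Lemma A.2 and Corollary A.3, this means that $\tilde{\mathcal C}^\mu$ and $\tilde{\mathcal C}^\delta$ are controlled. Finally, $\tilde{\mathcal C}^\delta=\mathcal C^\delta$ if $N=P$. ∎

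## C Proof of Theorem 3.2

### C.1 Reduction to the Function $\Phi$

Put $F(v)=\exp(-\sum_Pt_i)\,W(Q(t))$, so that $M\asymp F$ by Lemma B.3. If $\|v-\tilde v\|_\infty\le\omega$, then $Q(\tilde t)\subset e^\omega Q(t)$. By (A.1),
$$
F(\tilde v)\le e^{(n+d^\mu)\omega}F(v).
$$
Use this in both directions on each lattice cube of the dispersion coefficients, with $\omega=C(1+|o^\delta|)$. By (3) and the exponential moments of $o^\delta$, the marginal likelihood is comparable to
$$
\int F(D^\delta\theta^\delta)\,w^\delta(\theta^\delta)\,d\theta^\delta .
$$

Let $G$ be the function of Lemma A.1 for the polyhedron $Q(\bar t)$. Decomposing according to the dyadic size of $G$ and using (A.1), we obtain, uniformly in $\bar t$,
$$
W(Q(\bar t))\asymp\int\max\{1,G(\bar u)\}^{-(d^\mu+1)}\,w^\mu(\theta^\mu)\,d\theta^\mu .
$$
For $x\ge0$ and $h\ge1$, the quantities $\log\max(1,x/h)$ and $(\ell(x)-\log h)_+$ differ by at most $\log2$. So $\log\max\{1,G(\bar u)\}$ equals the maximum in (5) up to a bounded error. The marginal likelihood is therefore comparable to $\int e^{-\Phi}$.

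### C.2 Correctness of the Procedure

It suffices to treat one cone from step 1. Write $x=\sum_rs_re_r$ with $s_r\ge0$. No form $\gamma$ changes sign on the cone, so $\varphi(x,0)=\sum_rc_rs_r$. Since $\varphi$ is Lipschitz, replacing $\ell(g_\nu(x))$ by $z_\nu=\ell(\max_{r\in A_\nu}s_r)$ changes the integrand by a bounded factor. We make this replacement and put $Y=\ell(\max_rs_r)$, so that $\|z\|_\infty\le Y$.

*Divergence in step 2.* Consider the tube on which $s_r$ is arbitrary and all other coordinates are at most one. There $\varphi=c_rs_r+O(\log(2+s_r))$, and the error is bounded if $r$ lies in no $A_\nu$. In both cases listed in step 2, the integral diverges.

*Partition.* Suppose step 2 does not apply, so that all $c_r\ge0$. Partition the cone according to the set
$$
B=\{r:s_r\ge\kappa Y\}.
$$
The region with $B=\emptyset$ is bounded. If $B$ contains an index with $c_r>0$, then $\varphi\ge c_r\kappa Y-\Lambda Y\ge(d+1)Y$, and $e^{-(d+1)Y}$ is integrable. Only the nonempty sets $B\subset\{r:c_r=0\}$ remain.

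*Localization.* Fix such a set $B$ and a point of its region. Hold $z$, the number $Y$ and the $s_r$ with $r\notin B$ fixed, and let the $s_r$ with $r\in B$ vary in $[\kappa Y,\infty)$.

A form $\gamma+\chi$ with $\gamma(e_r)=0$ for all $r\in B$ stays constant. For any other form, $\gamma$ does not change sign on the cone, so for some $r\in B$,
$$
|\gamma(x)|\ge\kappa Y|\gamma(e_r)|\ge|\chi(z)| .
$$
Thus no form $\gamma+\chi$ changes sign, and $\varphi$ is affine in these variables. By homogeneity and continuity, its slope in $s_r$ is
$$
\lim_{s\to\infty}\varphi(x+se_r,z)/s=c_r=0 .
$$
We may therefore replace $s_r$ by $\kappa Y$, for all $r\in B$, in the first argument of $\varphi$.

Now substitute $\lambda_r=\ell(s_r)$ for $r\in B$. The coordinates in $B$ exceed all others, so $Y$ and $z$ take the form given in step 3. Including the Jacobian, the integral over the region equals $\int e^{-\psi}$ taken over
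$$
s_r<\kappa Y\quad(r\notin B),\qquad\lambda_r\ge\ell(\kappa Y)\quad(r\in B). \tag{C.1}
$$

*Replacing the constraints by penalties.* Choose $Y_0\ge1$ such that $\ell(\kappa Y)+1\le Y$ for all $Y\ge Y_0$. The part $Y\le Y_0$ contributes a finite amount both to the constrained integral and to (7), because $H$ exceeds the Lipschitz constant of $\psi$.

For $Y>Y_0$, fix the value $Y$ and the index at which it is attained. Every other variable ranges over $[0,Y]$ or $[0,\infty)$. Its constraint in (C.1) selects a subinterval $J$ of length at least one, and its penalty in (7) is $H$ times the distance to $J$. As a function of this variable, $\psi$ satisfies
$$
\int_Je^{-\psi}\le\int e^{-\psi-H\operatorname{dist}(\cdot,J)}\le\big(1+2e^{H-1}\big)\int_Je^{-\psi},
$$
since each side of $J$ contributes at most the value of $e^{-\psi}$ at the adjacent endpoint. Applying this to one variable at a time shows that the constrained and the penalized integral converge together.

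Suppose that $B$ meets only one set $A_\nu$. Since step 2 did not apply, $B\subset A_\nu$, and hence $z_\nu=Y$. For fixed $Y$, the other $\lambda_r$ then enter $e^{-\psi}$ only through the factors $e^{\lambda_r}$. For $Y>Y_0$,
$$
\int_{\ell(\kappa Y)}^Ye^\lambda\,d\lambda\asymp\int_0^Ye^\lambda\,d\lambda,
$$
so the constraints on the $\lambda_r$ can be dropped. This justifies omitting the last sum in (7).

Hence, if step 2 applies on no cone, (6) converges if and only if all the integrals (7) converge.

*Termination.* Each integral (7) is again of the form (6). Every set $A_\nu$ that meets $B$ removes one logarithm, and $B$ meets at least one such set. The only new logarithm is $\ell(\kappa Y)$, and it appears only when at least two have been removed. The order therefore drops by at least one at each reduction. At order zero, either step 2 applies or all $c_r$ are positive, and no further integrals arise.

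Finally, the forms, the triangulations and the constants $\Lambda$, $\kappa$ and $H$ are obtained from the coefficients of the polyhedral functions by finitely many arithmetic operations and comparisons. Since $\ell$ has Lipschitz constant one on $\mathbb R_+$, no logarithm has to be evaluated. ∎
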